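# MELT: Minimax-Error Local Training via Soft Graph Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Neural Networks (GNNs) that do not fit on one device are often trained by splitting the graph into disjoint subgraphs and processing each in isolation. Frameworks such as SUGAR look for the split that cuts the fewest edges. We ask whether this split also changes the network's output the least. On geometric graphs it does, up to constants, among deterministic splits, but a single random draw can do much better. We propose minimax-error local training (MELT), which draws the split from a soft partition and meets all memory budgets exactly. On every graph, its error is at most a constant times the Dirichlet energy of the soft partition plus a support penalty. On a class that includes geometric graphs, we prove a matching lower bound for all partitioners. On $d$-regular toroidal grids with large devices, the optimal error is a factor $\sqrt d$ below that of a minimum cut, and attaining it requires cutting $\sqrt d$ times as many edges.

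## I. Introduction

A Graph Convolutional Network (GCN) [2] computes the representation of a node from those of its neighbors. This coupling makes large graphs hard to process on small devices. Subgraph-level training removes the coupling between devices: each device receives a set of nodes, normalizes the induced adjacency matrix, and trains its own model without communication.

The main design choice is the partition. SUGAR [1] bounds the prediction error by the difference between the full and partitioned adjacency matrices, and concludes that few edges should be cut. Later studies [9], [10] report that uniformly random partitions, which cut a large share of the edges, often work as well or better. None of these works determines the smallest possible error. Our question is therefore: *which way of filling the devices disturbs graph convolution the least?*

Two sources of error compete. A node next to a sharp boundary loses one side of its neighborhood, which causes bias. A node in a randomly mixed region keeps a representative sample of its neighborhood, which causes variance. We show that the best compromise passes gradually from one device to the next. Our contributions are:

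- We introduce an objective $J$ on soft partitions. On every graph, a soft partition can be rounded to exact budgets with error $O(J)$, where the constant is absolute (Theorem 1).
- On a class containing geometric graphs, we prove that the minimum of $J$ equals the minimax error up to constants, while the error of a deterministic partition is of the order of its cut size (Theorem 2).
- For two devices, we give a polynomial-time $O(\sqrt{\log N})$-approximation with relaxed balance (Proposition 1).
- We determine the optimal rate on toroidal grids of every dimension (Theorem 3). For example, with $N$ nodes in two dimensions, two devices and degree $N^{1/3}$, minimum cuts and uniformly random partitions both have mean squared error of order $N^{-1/3}$. The optimum is $N^{-1/2}$.

Section II reviews earlier work. Section III presents the method and its guarantees, Section IV evaluates them on grids, and Section V concludes. All proofs are in the Appendix.

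## II. Related Work

Three lines of research bear on our question.

### A. Partition-based GNN Training

ClusterGCN [4] and SUGAR [1] partition with METIS [3]. SUGAR first assigns degree-dependent edge weights, which are constant on regular graphs. Its convergence analysis averages the partitioned matrix over many runs and applies Hoeffding's inequality around the full matrix. This step needs an unbiased estimator. Unbiasedness fails once an edge is cut with positive probability, because renormalization can only increase diagonal entries. We analyze a single partition and account for its bias.

Other systems compensate for cut edges by global corrections [5], boundary sampling [6] or node replication [7], or they exchange gradients [8]. We study what is possible with neither communication nor replication.

### B. Randomized Partitions

The closest works are by Zhu et al. [9] and Wang et al. [10]. In a two-class model, the former show that minimum cuts make the local data distributions differ, and they propose assigning nodes or small clusters uniformly at random. The latter bound the loss bias of uniformly random partitions and study their implicit regularization. These results concern particular partitioners. We know of no earlier characterization of the best error over all of them.

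### C. Diffuse Interfaces and Dependent Rounding

Our objective resembles the functionals of Modica and Mortola [11] and of Alt and Caffarelli [12]. On graphs, such energies have been used as relaxations of the cut [13]. Here the diffuse solution is itself the goal, and thresholding it loses the gain. The use of square roots of probabilities follows the IMS localization formula [14]. Maximum-entropy rounding is due to earlier work [15], [16], and we analyze it with known properties of stable polynomials [17], [18].

## III. Proposed Method

### A. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple graph with $N$ nodes. The neighborhood $\mathcal N(v)$ includes $v$, and $d_v=|\mathcal N(v)|$. A GCN propagates features with the matrix $S$, where $S_{uv}=(d_ud_v)^{-1/2}$ for $u\in\mathcal N(v)$ and $S_{uv}=0$ otherwise.

There are $K\ge2$ devices, with positive integer budgets $N_1,\dots,N_K$ summing to $N$. A partition $\mathcal P=(\mathcal V_1,\dots,\mathcal V_K)$ is *feasible* if $|\mathcal V_k|=N_k$ for all $k$. Let $\mathrm{cut}(\mathcal P)$ count the edges between devices, and let $m_v\ge1$ count the nodes of $\mathcal N(v)$ on the same device as $v$. The devices jointly apply the block-diagonal matrix $S_{\mathcal P}$. Its entry $(u,v)$ is $(m_um_v)^{-1/2}$ if $u\in\mathcal N(v)$ shares a device with $v$, and zero otherwise. Both $S$ and $S_{\mathcal P}$ have spectral norm one.

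A feature matrix $X$, with any number of columns, is *admissible* if its rows satisfy $\|x_v\|^2\le d_v$. This is the scaling that multiplication by $S$ preserves. A *partitioner* is a distribution $\mu$ on feasible partitions, and its error is

$$
\mathrm{Err}(\mu)=\sup_{X\text{ admissible}}\ \mathbb E_{\mathcal P\sim\mu}\|(S_{\mathcal P}-S)X\|_F^2 .
$$

Thus the features are arbitrary but fixed before the partition is drawn. We write $\mathrm{Err}^*=\inf_\mu\mathrm{Err}(\mu)$, and $\mathrm{Err}(\mathcal P)$ for the error of the partitioner that always returns $\mathcal P$.

### B. Theoretical Basis

A *soft partition* is a nonnegative $N\times K$ matrix $p$ with row sums $1$ and column sums $N_k$. Associate with node $v$ the unit vector $\psi_v=(\sqrt{p_{v1}},\dots,\sqrt{p_{vK}})$, and define

$$
J(p)=\underbrace{\sum_{uv\in\mathcal E}\|\psi_u-\psi_v\|^2}_{D(p)}\;+\;\underbrace{\sum_{v\in\mathcal V}\big(|\{k:p_{vk}>0\}|-1\big)}_{R(p)} .
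$$

Let $J^*=\inf_pJ(p)$. An ordinary partition has $J=2\,\mathrm{cut}(\mathcal P)$, and the uniform choice $p_{vk}=N_k/N$ has $J=N(K-1)$. The two existing strategies are the extremes at which one of the terms vanishes.

**Upper Bound Analysis.** Let $\mu_p$ be the maximum-entropy distribution on feasible partitions subject to $\Pr(v\in\mathcal V_k)=p_{vk}$ for all $v,k$.

**Theorem 1.** *For every graph, all budgets and every soft partition $p$, the distribution $\mu_p$ exists and*

$$\mathrm{Err}(\mu_p)\le1600\,J(p).$$

The proof is in Appendix A. There is no condition on the degrees. In particular, making a node eligible for one more device adds one to $R$, however many edges the node has.

**Lower Bound Analysis.** Suppose $\mathcal V$ is divided into cliques, called *cells*. Two distinct cells are *linked* if their union is a clique. We call $\mathcal G$ *$\Lambda$-cellular* if the cells can be chosen so that:

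1. $d_v\le\Lambda|C|$ for every cell $C$ and every $v\in C$;
2. the ends of every edge lie in cells joined by a chain of at most $\Lambda$ links.

Radius graphs in a fixed dimension are the main example, with small cubes as cells. For uniformly random points in a cube, a Chernoff bound gives both conditions with high probability once the expected degree exceeds a large multiple of $\log N$. Another example is any bounded-degree graph whose nodes are replaced by equal cliques, with adjacent cliques completely joined.

Given a feasible $\mathcal P$, define its *cell average* by $\bar p_{vk}=|C\cap\mathcal V_k|/|C|$ for $v\in C$. This is a soft partition with the same budgets.

**Theorem 2.** *Let $\mathcal G$ be $\Lambda$-cellular. There is $c>0$, depending only on $\Lambda$, such that the following hold for all $K$ and all budgets.*

*(a) There is one admissible $X^*$ with $\|(S_{\mathcal P}-S)X^*\|_F^2\ge cJ(\bar p)$ for every feasible $\mathcal P$. Consequently,*

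$$cJ^*\le\mathrm{Err}^*\le1600\,J^* .$$

*(b) Every feasible $\mathcal P$ satisfies $c\cdot\mathrm{cut}(\mathcal P)\le\mathrm{Err}(\mathcal P)\le3200\,\mathrm{cut}(\mathcal P)$.*

Part (b) justifies cut minimization among deterministic partitioners. Part (a) identifies the objective that replaces it when randomness is allowed. Appendix B gives the proof and shows that some assumption on the graph is necessary.

### C. Graph Partitioning

The objective $J$ is not convex. For two devices, we handle it with two steps.

**a) Layered Graph Construction.** Write $p_{v1}=\sin^2(\pi g_v/2)$ with $g_v\in[0,1]$. Up to absolute constants, $J$ equals

$$J'(g)=\sum_{uv\in\mathcal E}(g_u-g_v)^2+|\{v:0<g_v<1\}|.$$

Following Ishikawa [19], we replace each node by a chain of copies, so that $J'$ becomes the weight of a directed cut. A directed separator algorithm [20] then applies.

**b) Independent Rounding.** The bound of Theorem 1 also holds when each node chooses its device independently according to $p$. With probability at least $3/4$, all loads are then within $2\sqrt N$ of their means. Redrawing until this happens multiplies the error by at most $4/3$.

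**Proposition 1.** *Let $K=2$ and $N_1=N_2=N/2$, with $N$ large. For every graph, a randomized polynomial-time algorithm finds, with high probability, an efficiently samplable distribution on two-way partitions with error $O(\sqrt{\log N})\,J^*$. Each device receives at least $c'N$ nodes, for an absolute constant $c'>0$.*

On cellular graphs, this is within $O(\sqrt{\log N})$ of the error of the best exactly balanced partitioner. The proof is in Appendix C.

### D. Local Training

The one-step error controls deep networks. Consider $L$ layers $H^{(l+1)}=\sigma(SH^{(l)}W^{(l)})$ with $H^{(0)}=X$. Assume that $\|W^{(l)}\|_2\le1$ and that the entrywise activation $\sigma$ is 1-Lipschitz with $\sigma(0)=0$. Let $H_{\mathcal P}^{(l)}$ be computed with $S_{\mathcal P}$ in place of $S$, and let $d_{\min}=\min_vd_v$.

**Proposition 2.** *If $\|x_v\|\le1$ for all $v$, then for fixed weights,*

$$\mathbb E\|H_{\mathcal P}^{(L)}-H^{(L)}\|_F^2\le L^2\,\mathrm{Err}(\mu)/d_{\min}.$$

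*Suppose also that each node's loss is 1-Lipschitz in its output. Let $\mathcal L^*$ be the least average loss of such a model on the full graph, and $\mathcal L^*_{\mathcal P}$ the least average loss of $K$ such local models. Then*

$$\mathbb E\,\mathcal L^*_{\mathcal P}\le\mathcal L^*+L\sqrt{\mathrm{Err}(\mu)/(Nd_{\min})}.$$

### E. The Complete Procedure

> **Algorithm 1 (MELT)**
> 1. Find a soft partition $p$ with small $J(p)$, using the layered graph or the explicit formula (1) below.
> 2. Draw one partition from $\mu_p$, or by independent rounding if slight imbalance is acceptable.
> 3. On each device, train an ordinary GCN on the induced subgraph.

Only the partitioning stage is new. No node is copied and no edge is reweighted beyond the usual normalization.

## IV. Evaluation on Geometric Graphs

### A. Setup

Our evaluation is analytical. Let $\mathcal V=\mathbb Z_n^q$, and join nodes at $\ell_\infty$ distance at most $r$, where $3\le r\le n/4$ is an integer. Every neighborhood has $d=(2r+1)^q$ nodes. Let $n$ and $K$ be powers of two with $2\le K\le N$, and give each device $s=N/K$ nodes. Put

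$$\phi=\min\{1,(d/s)^{1/q}\},\qquad d_0=s^{2/(q+2)} .$$

We report $\mathrm{err}=\mathrm{Err}/(Nd)$, the worst-case mean squared error per node for features of norm at most one. In this section, $\lesssim$ and $\asymp$ hide constants depending only on $q$.

Tile the torus by congruent boxes $B_1,\dots,B_K$ whose sides are within a factor two of each other. We blur them by setting

$$
p_{vk}=\sum_{u\in B_k}g(v-u)^2,\qquad g(z)\propto\prod_{i=1}^q(w-|z_i|)_+,\qquad\|g\|_2=1,\tag{1}
$$

with width $w=\lceil r\sqrt{\min\{d,d_0\}}\rceil$. We use the uniform soft partition instead if $w>n/2$ or if it has smaller $J$.

### B. Results

**Theorem 3.** *Let $\rho=\phi/\sqrt d$ if $d\le d_0$, and $\rho=s^{-2/(q+2)}$ otherwise.*

*(a) The minimax error is $\mathrm{err}^*\asymp\min\{\rho,K/d\}$, and MELT attains it with the soft partition above.*

*(b) A minimum cut has $\asymp\phi Nd$ edges, and the best deterministic partition has $\mathrm{err}\asymp\phi$. The uniformly random partition has $\mathrm{err}\asymp\min\{1,K/d\}$.*

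*(c) There is $\gamma_0>0$, depending only on $q$, such that every feasible partition cutting at most $\gamma Nd$ edges, with $\gamma\le\gamma_0$, satisfies*

$$\frac{\|(S_{\mathcal P}-S)X^*\|_F^2}{Nd}\gtrsim\frac{\phi^2}{\gamma}.$$

The proof is in Appendix D. For $d\le d_0$, a transition band about $\sqrt d$ hops wide gains a factor of order $\sqrt d$ over every deterministic partition. By (c), choosing at random among near-minimum cuts cannot give this gain. Indeed, Markov's inequality shows that every order-optimal partitioner cuts $\Omega(\sqrt d)$ times the minimum number of edges with probability at least $1/2$.

### C. Scalability Analysis

Table I specializes Theorem 3 to two dimensions. For a small target error $\varepsilon$, deterministic partitions need memory that grows with the degree, and uniform partitions need memory that grows with the graph. For MELT, $O(\varepsilon^{-2})$ nodes per device always suffice.

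**Table I.** Orders of magnitude for $q=2$.

| Partitioner | Error | Nodes per device for error $\varepsilon$ |
|---|---|---|
| Best deterministic | $\min\{1,\sqrt{d/s}\}$ | $d/\varepsilon^2$ |
| Uniformly random | $\min\{1,K/d\}$ | $N/(\varepsilon d)$ |
| MELT (optimal) | $\min\{1/\sqrt s,\ K/d\}$ | $\min\{1/\varepsilon^2,\ N/(\varepsilon d)\}$ |

## V. Conclusion

We have characterized, up to constants, the least propagation error of subgraph-level training on cellular graphs. Cut size governs deterministic partitions, while the soft objective $J$ governs random ones and can be polynomially smaller. The upper bound holds on every graph.

These results concern worst-case features and disjoint subgraphs. If devices can also store complete multi-hop neighborhoods of their nodes, the error can be removed by replication. We have not optimized constants or measured test accuracy. A characterization for all graphs, and an efficient approximation for general $K$ with exact budgets, remain open.

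## References

[1] Z. Xue, Y. Yang, M. Yang, R. Marculescu. SUGAR: Efficient subgraph-level training via resource-aware graph partitioning. arXiv:2202.00075, 2022.

[2] T. Kipf, M. Welling. Semi-supervised classification with graph convolutional networks. ICLR, 2017.

[3] G. Karypis, V. Kumar. A fast and high quality multilevel scheme for partitioning irregular graphs. SIAM J. Sci. Comput., 1998.

[4] W.-L. Chiang et al. Cluster-GCN: An efficient algorithm for training deep and large graph convolutional networks. KDD, 2019.

[5] M. Ramezani et al. Learn locally, correct globally: A distributed algorithm for training graph neural networks. ICLR, 2022.

[6] C. Wan et al. BNS-GCN: Efficient full-graph training of graph convolutional networks with partition-parallelism and random boundary node sampling. MLSys, 2022.

[7] K. Cao et al. Communication-free distributed GNN training with vertex cut. arXiv:2308.03209, 2023.

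[8] C. Xu, C. Siebenbrunner, L. Bindschaedler. Grappa: Gradient-only communication for scalable graph neural network training. arXiv:2602.01872, 2026.

[9] J. Zhu et al. Simplifying distributed neural network training on massive graphs: Randomized partitions improve model aggregation. arXiv:2305.09887, 2023.

[10] C. Wang, A. Vialle, R. Vaysse, T. Bonald. Implicit regularization of mini-batch training in graph neural networks. arXiv:2605.22480, 2026.

[11] L. Modica, S. Mortola. Un esempio di Γ-convergenza. Boll. Un. Mat. Ital., 1977.

[12] H. W. Alt, L. Caffarelli. Existence and regularity for a minimum problem with free boundary. J. Reine Angew. Math., 1981.

[13] A. Bertozzi, A. Flenner. Diffuse interface models on graphs for classification of high dimensional data. Multiscale Model. Simul., 2012.

[14] H. Cycon, R. Froese, W. Kirsch, B. Simon. *Schrödinger Operators*. Springer, 1987.

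[15] A. Asadpour, A. Saberi. An approximation algorithm for max-min fair allocation of indivisible goods. SIAM J. Comput., 2010.

[16] S. Oveis Gharan, A. Saberi, M. Singh. A randomized rounding approach to the traveling salesman problem. FOCS, 2011.

[17] J. Borcea, P. Brändén, T. Liggett. Negative dependence and the geometry of polynomials. J. Amer. Math. Soc., 2009.

[18] L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: One theorem for all. Electron. J. Combin., 2008.

[19] H. Ishikawa. Exact optimization for Markov random fields with convex priors. IEEE TPAMI, 2003.

[20] A. Agarwal, M. Charikar, K. Makarychev, Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. STOC, 2005.

[21] T. Coulhon, L. Saloff-Coste. Isopérimétrie pour les groupes et les variétés. Rev. Mat. Iberoam., 1993.

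## Appendix A. Proof of Theorem 1

We first establish three properties of the rounding. The error bound uses only these properties and the marginals.

### 1) The Rounding

A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. We use two facts from [17]:

- Differentiating a stable polynomial, or substituting a real number for a variable, gives a stable polynomial or zero.
- If a random set $U$ has a stable generating polynomial $\mathbb E\prod_{u\in U}\zeta_u$, then its membership indicators have nonpositive pairwise covariances.

Fix a device $k$. Write $p_u=p_{uk}$, let $\chi_u$ be the indicator of $u\in\mathcal V_k$, and let $\mathbb E_v$ denote expectation given $\chi_v=1$.

**Lemma 1.** *The distribution $\mu_p$ exists. For every $v$ with $p_v>0$ and all fixed vectors $z_u$:*

*(i) $\mathbb E_v\chi_u\le p_u$ for $u\ne v$;*

*(ii) $\mathbb E\|\sum_u(\chi_u-p_u)z_u\|^2\le2\sum_up_u(1-p_u)\|z_u\|^2$;*

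*(iii) $\mathbb E_v\|\sum_{u\ne v}(\chi_u-p_u)z_u\|^2\le2\sum_{u\ne v}p_u\|z_u\|^2$.*

*Proof.* Soft partitions form a transportation polytope whose vertices are the feasible partitions. The point $p$ lies in the relative interior of the face defined by its zero entries, so it is a mixture of all vertices of that face with positive coefficients. The entropy maximizer therefore exists and is positive on exactly these vertices. Lagrange multipliers give

$$\mu_p(\mathcal P)\propto\prod_j\prod_{u\in\mathcal V_j}\lambda_{uj},$$

where $\lambda_{uj}\ge0$ vanishes exactly when $p_{uj}$ does. Hence the generating polynomial of $\mathcal V_k$ is proportional to the coefficient of $\prod_{j\ne k}t_j^{N_j}$ in

$$\prod_u\Big(\lambda_{uk}\zeta_u+\sum_{j\ne k}\lambda_{uj}t_j\Big).$$

This product is stable. The coefficient is obtained by differentiating and setting each $t_j=0$, so it is stable too. So is its derivative in $\zeta_v$, which is proportional to the generating polynomial of $\mathcal V_k\setminus\{v\}$ given $\chi_v=1$. Thus pairwise covariances are nonpositive both before and after conditioning. In particular, (i) holds.

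In either case the covariance matrix $\Sigma$ has zero row sums, since $|\mathcal V_k|$ is constant. Therefore

$$\sum_{u,u'}\Sigma_{uu'}\langle z_u,z_{u'}\rangle=\sum_{u<u'}|\Sigma_{uu'}|\,\|z_u-z_{u'}\|^2\le2\sum_u\Sigma_{uu}\|z_u\|^2 ,$$

which gives (ii). For (iii), put $a_u=p_u-\mathbb E_v\chi_u\ge0$ for $u\ne v$. These numbers sum to $1-p_v\le1$. Splitting into variance and squared mean bounds the left side of (iii) by

$$2\sum_{u\ne v}(p_u-a_u)\|z_u\|^2+\Big\|\sum_{u\ne v}a_uz_u\Big\|^2 .$$

By Cauchy–Schwarz, the last term is at most $\sum_{u\ne v} a_u\|z_u\|^2$. ∎

Properties (i)–(iii) are immediate for independent rounding, even with nonintegral column sums. In that case the variances of the loads sum to at most $N$, so Markov's inequality gives the load bound in Section III-C.

### 2) Reduction to One Node

Write $x_u=\sqrt{d_u}\,y_u$ with $\|y_u\|\le1$. Define a random matrix $\tilde X$ by $\tilde x_v=\sqrt{m_v}\,y_v/\sqrt{p_{vk}}$ for $v\in\mathcal V_k$. Since $\|S_{\mathcal P}\|_2=1$,

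$$\|(S_{\mathcal P}-S)X\|_F\le\|X-\tilde X\|_F+\|S_{\mathcal P}\tilde X-SX\|_F.\tag{2}$$

Fix a pair $(v,k)$ with $p_{vk}>0$ and condition on $v\in\mathcal V_k$. For the rest of this proof, $\psi_u$ denotes the scalar $\sqrt{p_{uk}}$. Put

$$\alpha=|\psi_v\sqrt{d_v}-\sqrt{m_v}|,\qquad\beta=\psi_v\|(S_{\mathcal P}\tilde X-SX)_v\| .$$

The expected squares of the two terms in (2) are at most $\sum_{(v,k)}\mathbb E_v\alpha^2$ and $\sum_{(v,k)}\mathbb E_v\beta^2$, respectively. Define the local cost $e=\delta+\tau$ by

$$
\delta=\sum_{u\in\mathcal N(v)}(\psi_u-\psi_v)^2,\qquad
\tau=\begin{cases}1,&p_v<1,\\ \sum_{u\in\mathcal N(v)}(1-p_u),&p_v=1.\end{cases}
$$

Over all pairs, $\delta$ sums to at most $2D$. At most $2R$ pairs have $0<p_{vk}<1$. If $p_{vk}=1$, then $1-p_{uk}=\sum_{j\ne k}(\sqrt{p_{uj}}-\sqrt{p_{vj}})^2$, so the remaining values of $\tau$ sum to at most $2D$. Hence

$$\sum_{(v,k)}e\le4J(p).\tag{3}$$

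### 3) Error in the Degrees

We claim that

$$(\mathbb E_v\alpha^2)^{1/2}\le(1+\sqrt2)\sqrt e.\tag{4}$$

If $p_v=1$, then $\alpha^2\le d_v-m_v$, which has mean $\tau$. Otherwise $e\ge1$. Put $\bar m=1+\sum_{u\in\mathcal N(v)\setminus\{v\}}p_u$. The triangle inequality in $\mathbb R^{\mathcal N(v)}$ gives $|\sqrt{\bar m}-\psi_v\sqrt{d_v}|\le\sqrt{\delta+1}=\sqrt e$. Lemma 1(iii) gives

$$\mathbb E_v(\sqrt{m_v}-\sqrt{\bar m})^2\le\mathbb E_v(m_v-\bar m)^2/\bar m\le2 .$$

Together these prove (4).

### 4) Error in the Aggregation

Let

$$Z=\sum_{u\in\mathcal N(v)\cap\mathcal V_k}\frac{y_u}{\psi_u},\qquad Y=\sum_{u\in\mathcal N(v)}y_u,\qquad \xi=\sum_{\substack{u\in\mathcal N(v)\setminus\{v\}\\p_u>0}}(\chi_u-p_u)\frac{y_u}{\psi_u}.$$

Then $\beta=\psi_v\|Z/\sqrt{m_v}-Y/\sqrt{d_v}\|$, $\|Y\|\le d_v$, and

$$Z-\psi_vY=\frac{1-p_v}{\psi_v}\,y_v+\xi+\sum_{u\in\mathcal N(v)}(\psi_u-\psi_v)y_u .$$

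The last sum has norm at most $\sqrt{d_v\delta}$. Moreover, $\mathbb E_v\|\xi\|^2\le2d_v\tau$, by Lemma 1(iii) if $p_v<1$ and by Lemma 1(ii) if $p_v=1$.

*Case $m_v\ge p_vd_v/4$.* Here $\psi_v/\sqrt{m_v}\le2/\sqrt{d_v}$. Using also $m_v\ge1$,

$$\beta\le\frac{\psi_v}{\sqrt{m_v}}\|Z-\psi_vY\|+\frac{\psi_v\|Y\|}{\sqrt{m_vd_v}}\,\alpha\le(1-p_v)+\frac{2\|\xi\|}{\sqrt{d_v}}+2\sqrt\delta+2\alpha .$$

*Case $m_v<p_vd_v/4$.* Here $\psi_v\sqrt{d_v}\le2\alpha$. Let $Q$ be the sum of $\chi_u/p_u$ over the nodes $u\in\mathcal N(v)$ with $0<\psi_u<\psi_v/2$. By Cauchy–Schwarz,

$$\frac{\|Z\|^2}{m_v}\le\sum_{u\in\mathcal N(v)\cap\mathcal V_k}\frac1{p_u}\le\frac{4m_v}{p_v}+Q\le d_v+Q .$$

Thus $\beta\le2\psi_v\sqrt{d_v}+\sqrt{p_vQ}\le4\alpha+\sqrt{p_vQ}$.

In both cases,

$$\beta\le\sqrt\tau+\frac{2\|\xi\|}{\sqrt{d_v}}+2\sqrt\delta+4\alpha+\sqrt{p_vQ}.$$

Each node in the definition of $Q$ contributes at least $p_v/4$ to $\delta$, so Lemma 1(i) gives $\mathbb E_v[p_vQ]\le4\delta$. Minkowski's inequality and (4) now give $(\mathbb E_v\beta^2)^{1/2}\le(9+6\sqrt2)\sqrt e$. Combining this with (2)–(4),

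$$\mathbb E\|(S_{\mathcal P}-S)X\|_F^2\le(10+7\sqrt2)^2\cdot4J(p)\le1600\,J(p).\qquad∎$$

## Appendix B. Proof of Theorem 2

Implicit constants here depend only on $\Lambda$. By condition 1, linked cells have sizes within a factor $\Lambda$, and each cell has at most $\Lambda^2$ links. Call two cells *near* if they are equal or joined by a chain of at most $\Lambda$ links.

### 1) Test Features

Put $t_u=\sqrt{d_u/m_u}\ge1$. Let $T_{uv}=t_ut_v$ if $u$ and $v$ share a device, and $T_{uv}=0$ otherwise. For $x_u=\sqrt{d_u}\,y_u$,

$$((S_{\mathcal P}-S)X)_v=d_v^{-1/2}\sum_{u\in\mathcal N(v)}(T_{uv}-1)y_u.\tag{5}$$

Define $X_1,X_2,X_3$ by taking $y_u$ to be the one-hot code of the cell of $u$, of $u$ itself, and of the device of $u$, respectively. Let $\Phi_i=\|(S_{\mathcal P}-S)X_i\|_F^2$. The matrix $X^*=[X_1,X_2]/\sqrt2$ is admissible, does not depend on $\mathcal P$, and has error $(\Phi_1+\Phi_2)/2$.

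For a cell $C$, put

$$p_{Ck}=\frac{|C\cap\mathcal V_k|}{|C|},\qquad\psi_{Ck}=\sqrt{p_{Ck}},\qquad b_{Ck}=\frac1{|C|}\sum_{u\in C\cap\mathcal V_k}t_u .$$

For $C'$ equal or linked to $C$, define $e_k(C,C')=|b_{Ck}b_{C'k}/\psi_{Ck}-\psi_{Ck}|$, with value zero if $\psi_{Ck}=0$.

For $v\in C\cap\mathcal V_k$, entry $(v,C')$ of $(S_{\mathcal P}-S)X_1$ equals $d_v^{-1/2}|C'|(t_vb_{C'k}-1)$. The mean of $t_v$ over these nodes is $b_{Ck}/p_{Ck}$. Jensen's inequality and $d_v\le\Lambda|C|$ yield

$$\Lambda\Phi_1\ge\sum_{(C,C')}|C'|^2\sum_ke_k(C,C')^2,\tag{6}$$

where the sum is over ordered pairs of equal or linked cells.

### 2) The Dirichlet Term

Fix $k$ and linked cells $C,C'$, and abbreviate their values by $\psi,b$ and $\psi',b'$. Note that $|b-\psi|\le e_k(C,C)$, and likewise for $C'$. By symmetry, assume $\psi\ge\psi'$ and $\psi>0$.

If $b>2\psi$, then $\psi-\psi'\le b-\psi\le e_k(C,C)$. Otherwise,

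$$
\begin{aligned}
\psi-\psi'&=\Big(\psi-\frac{bb'}\psi\Big)+\frac b\psi(b'-\psi')+\frac{\psi'}\psi(b-\psi)\\
&\le e_k(C,C')+2e_k(C',C')+e_k(C,C).
\end{aligned}
$$

By (6), the sum of $|C||C'|\,\|\psi_C-\psi_{C'}\|^2$ over linked pairs is therefore $\lesssim\Phi_1$.

For a near pair, apply Cauchy–Schwarz along a shortest chain of links. Cell sizes along the chain are comparable, and each link lies on boundedly many such chains. Hence

$$D(\bar p)\le\sum_{C,C'\text{ near}}|C||C'|\,\|\psi_C-\psi_{C'}\|^2\lesssim\Phi_1.\tag{7}$$

### 3) The Support Term

Call a device $k$ that meets $C$ *weak* if $b_{Ck}^2<p_{Ck}/2$, and *strong* otherwise. A weak device has $e_k(C,C)^2\ge p_{Ck}/4\ge1/(4|C|)$, so it contributes at least $|C|/4$ to (6).

The $C\times C$ submatrix of $T$ is block diagonal, with one rank-one block per device. The block of a strong device has eigenvalue

$$\sum_{u\in C\cap\mathcal V_k}t_u^2\ge\frac{|C|\,b_{Ck}^2}{p_{Ck}}\ge\frac{|C|}2 .$$

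Let $\kappa_C$ be the number of strong devices. The all-ones matrix has rank one, so by the Eckart–Young theorem its squared Frobenius distance from this submatrix is at least $(\kappa_C-1)|C|^2/4$. By (5), $\Lambda\Phi_2\ge\sum_C(\kappa_C-1)|C|/4$.

Adding the weak and strong counts gives $R(\bar p)\le4\Lambda(\Phi_1+\Phi_2)$. With (7), this proves the first claim of (a). Taking expectations and using $J(\bar p)\ge J^*$ gives $\mathrm{Err}^*\ge cJ^*$. The upper bound is Theorem 1.

### 4) Deterministic Partitions

The upper bound in (b) is again Theorem 1. For the lower bound, $\mathcal P$ is fixed, so $X_3$ is also available.

For $v\in C\cap\mathcal V_k$, every term of (5) in entry $(v,k)$ of $(S_{\mathcal P}-S)X_3$ is nonnegative. That entry is thus at least $d_v^{-1/2}|C|(t_vb_{Ck}-p_{Ck})\ge0$. Jensen's inequality gives

$$\Lambda\Phi_3\ge\sum_C|C|^2\sum_{k:\,p_{Ck}>0}\big(b_{Ck}^2/\psi_{Ck}-\psi_{Ck}^3\big)^2 .$$

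Combining this with the terms $C'=C$ of (6),

$$\sum_C|C|^2\sum_kp_{Ck}(1-p_{Ck})^2\le2\Lambda(\Phi_1+\Phi_3).$$

Let $j$ maximize $p_{Cj}$, and put $a_C=1-p_{Cj}$. Every other device has $p_{Ck}\le1/2$, so the inner sum is at least $a_C/4$. Hence $\sum_C|C|^2a_C\lesssim\Phi_1+\Phi_3$.

The triangle inequality gives $\sqrt{1-p_{C'j}}\le\sqrt{a_C}+\|\psi_C-\psi_{C'}\|$. The fraction of pairs in $C\times C'$ on different devices is therefore at most

$$1-p_{Cj}p_{C'j}\le a_C+(1-p_{C'j})\le3a_C+2\|\psi_C-\psi_{C'}\|^2 .$$

Summing over near pairs and using (7), we obtain $\mathrm{cut}(\mathcal P)\lesssim\Phi_1+\Phi_3\le2\,\mathrm{Err}(\mathcal P)$. ∎

**Remark 1.** Multiplying $X_i$ by a uniformly random sign vector gives an admissible single column with the same expected error. The lower bounds on $\mathrm{Err}$ therefore hold with one scalar feature per node.

**Remark 2.** Theorem 2 does not extend to all graphs. Take two $n$-cliques joined by a perfect matching, and two equal devices. By (5), separating the cliques has error at most $8$, yet $J^*=\Omega(n)$. Indeed, if $R<n/4$, then fewer than $n/4$ nodes have fractional rows. The remaining nodes either split a clique or leave at least $3n/4$ matching edges cut, and in both cases $D=\Omega(n)$.

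## Appendix C. Proofs of the Propositions

### 1) Proposition 1

We use the following result of [20]. There are a constant $c_0>0$ and a randomized polynomial-time algorithm that, given an arc-weighted digraph on $M$ nodes, finds with high probability a set $U$ with $c_0M\le|U|\le(1-c_0)M$. The weight leaving $U$ is $O(\sqrt{\log M})$ times the least weight leaving a set of size between $M/4$ and $3M/4$.

Since $\|\psi_u-\psi_v\|=2\sin(\pi|g_u-g_v|/4)$, we have $J\asymp J'$. Take a balanced soft partition. From $p_{v1}\le\pi g_v/2$ and $p_{v2}\le\pi(1-g_v)/2$, the mean of $g$ lies in $[1/\pi,1-1/\pi]$. Round each $g_v$ to the nearest multiple of $1/N$. Only fractional values move, each by at most $1/(2N)$, and degrees are at most $N$. So $J'$ grows by at most a constant factor, and the mean stays in $[1/4,3/4]$.

Build a digraph on $\mathcal V\times\{1,\dots,N\}$ with these arcs:

- $(v,i+1)\to(v,i)$, of weight $N^3$;
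- $(v,1)\to(v,N)$, of weight $1$;
- $(u,i)\to(v,j)$ for each ordered pair of adjacent nodes $u\ne v$ and all $i\ge j$, of weight $N^{-2}$ if $i=j$ and $2N^{-2}$ otherwise.

The sets left by no arc of the first kind are exactly those of the form $U_g=\{(v,i):i\le Ng_v\}$ with every $Ng_v$ an integer. An arc of the second kind leaves $U_g$ exactly when $0<g_v<1$. The leaving arcs of the third kind have $Ng_v<j\le i\le Ng_u$, and their total weight is $(g_u-g_v)_+^2$. Thus the weight leaving $U_g$ is $J'(g)$.

The choice $g\equiv1/2$ costs $N$, so for large $N$ the algorithm cuts no arc of weight $N^3$. It returns $g$ with mean in $[c_0,1-c_0]$ and $J'(g)=O(\sqrt{\log N})J^*$. Since $p_{v1}\ge g_v^2$ and $p_{v2}\ge(1-g_v)^2$, both expected loads are at least $c_0^2N$. Independent rounding, redrawn as in Section III-C, completes the proof. ∎

### 2) Proposition 2

If $X$ is admissible, then $\|(SX)_v\|\le\sum_{u\in\mathcal N(v)}d_v^{-1/2}=\sqrt{d_v}$. The weights and the activation do not increase row norms. By induction, every $\sqrt{d_{\min}}\,H^{(l)}$ is admissible, and it does not depend on $\mathcal P$. Also,

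$$\|H_{\mathcal P}^{(l+1)}-H^{(l+1)}\|_F\le\|H_{\mathcal P}^{(l)}-H^{(l)}\|_F+\|(S_{\mathcal P}-S)H^{(l)}\|_F .$$

Summing over $l$ and applying Minkowski's inequality gives the first claim. For the second, give every device the optimal full-graph weights. The average loss then changes by at most $\|H_{\mathcal P}^{(L)}-H^{(L)}\|_F/\sqrt N$, and the claim follows by taking expectations. ∎

## Appendix D. Proof of Theorem 3

Implicit constants here depend only on $q$. Let $\ell_0$ be the largest power of two with $2\ell_0-1\le r$, and use aligned cubes of side $\ell_0\ge2$ as cells. Touching cubes are linked, and $r<4\ell_0$. So the torus is $8^q$-cellular, with $|C|\asymp d$. We will also use two consequences of the definition of $d_0$:

$$d\le d_0\ \Rightarrow\ \rho\le1/d,\qquad d>d_0\ \Rightarrow\ \rho\le\phi^2.\tag{8}$$

### 1) Isoperimetry

Put $h(t)=\min\{1,(d/t)^{1/q}\}$. The next lemma follows the translation argument of [21].

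**Lemma 2.** *If $f\ge0$ is supported on at most $t\le3N/4$ nodes, then*

$$\sum_{uv\in\mathcal E}|f_u-f_v|\gtrsim d\,h(t)\sum_vf_v .$$

*Proof.* Since $h$ is nonincreasing, integrating over level sets reduces the claim to the indicator of a nonempty set $U$, with $t=|U|$. Let $\Delta(z)=|\{u\in U:u+z\notin U\}|$. This function is subadditive, and the number of edges leaving $U$ is $\partial=\sum_{z\in\mathcal N(0)}\Delta(z)$.

Each $z\in\mathcal N(0)$ is a sum of two elements of $\mathcal N(0)$ in at least $2^{-q}d$ ways. Averaging over them gives $\Delta(z)\le2^{q+1}\partial/d$. Hence $\Delta(z)\lesssim j\partial/d$ on the ball of radius $jr$.

Choose the least $j\ge1$ for which this ball has at least $4|U|/3$ nodes. Then $j\lesssim1/h(|U|)$. Since $\sum_z(|U|-\Delta(z))=|U|^2$, some $z$ in the ball has $\Delta(z)\ge|U|/4$. Thus $\partial\gtrsim d\,h(|U|)\,|U|$. ∎

### 2) Lower Bound in (a)

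By Theorem 2, it suffices to bound $J$. For a device $k$, let $D_k=\sum_{uv\in\mathcal E}(\psi_{uk}-\psi_{vk})^2$, and let $M_k$ count the nodes with $0<p_{vk}<1$. Then $J\ge\frac12\sum_k(D_k+M_k)$. We show that $a=(D_k+M_k)/(ds)$ satisfies $a\gtrsim\min\{\rho,K/d\}$ for each $k$.

If $M_k\ge N/4$, then $a\ge K/(4d)$. Otherwise Lemma 2 applies to $f_v=p_{vk}$, with $h=h(s+M_k)$. Edges whose two values lie in $\{0,1\}$ contribute at most $D_k$ to $\sum|f_u-f_v|$. Over the other edges, the sum of $(\psi_{uk}+\psi_{vk})^2$ is at most $4d\min\{M_k,s\}$. By Cauchy–Schwarz,

$$dhs\lesssim D_k+\sqrt{D_k\,d\min\{M_k,s\}}.\tag{9}$$

In particular, $a\gtrsim h^2$. There are two cases.

- If $M_k\le s$, then $h\asymp\phi$, so $a\gtrsim\phi^2$. The right side of (9) is at most $2\sqrt d\,(D_k+M_k)$, so also $a\gtrsim\phi/\sqrt d$.
- If $M_k>s$, then $a\ge1/d$, and
$$a\gtrsim\min\{1,(d/M_k)^{2/q}\}+\frac{M_k}{ds}\ge s^{-2/(q+2)} .$$
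For the last step, use the second term if $M_k/d\ge s^{q/(q+2)}$ and the first term otherwise.

By (8), both cases give $a\gtrsim\rho$.

### 3) Upper Bound in (a)

By Theorem 1, it again suffices to bound $J$. The uniform soft partition has $J/(Nd)\le K/d$.

Suppose $w\le n/2$. The matrix in (1) has row sums $1$ and column sums $s$. The number $\psi_{vk}$ is the Euclidean norm of $g(v-\cdot)$ on $B_k$, and a unit shift changes $g$ by $O(1/w)$ in Euclidean norm. So for every edge $uv$,

$$\|\psi_u-\psi_v\|\le\|g(u-\cdot)-g(v-\cdot)\|_2\lesssim r/w .$$

Put $\ell=s^{1/q}$. Only nodes within distance $2w$ of another box, and their edges, contribute to $J$. They form a fraction $\lesssim\min\{1,w/\ell\}$ of all nodes, and each is eligible for $\lesssim1+(w/\ell)^q$ devices. Therefore

$$\frac J{Nd}\lesssim\min\Big\{1,\frac w\ell\Big\}\Big(\frac{r^2}{w^2}+\frac{1+(w/\ell)^q}d\Big).\tag{10}$$

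If $d\le d_0$, then $r\sqrt d\le\ell/2$, so $w\le n/2$. In this case (10) is $\lesssim r/(\ell\sqrt d)\asymp\rho$.

If $d>d_0$ and $w\le n/2$, then (10) is $\lesssim1/d_0+d_0^{q/2}/s=2\rho$.

If $d>d_0$ and $w>n/2$, then $d\,d_0^{q/2}\gtrsim N=Ks$. This gives $K/d\lesssim\rho$, so the uniform soft partition suffices.

### 4) Part (b)

Lemma 2, applied to each device, gives $\mathrm{cut}(\mathcal P)\gtrsim\phi Nd$, and the boxes attain this order. Theorem 2(b) then gives the deterministic rate.

For the uniformly random partition, the upper bound follows from Theorem 1 and $\|S_{\mathcal P}-S\|_2\le2$. A given device misses a cell $C$ with probability at most $(1-1/K)^{|C|}$. Since $|C|\ge2$,

$$\mathbb E\,R(\bar p)\ge N(K-1)\big(1-(1-1/K)^{|C|-1}\big)\gtrsim N\min\{K,d\}.$$

Theorem 2(a) gives the lower bound.

### 5) Part (c)

Let $p=\bar p$ and $a_v=1-\max_kp_{vk}$. Node $v$ is separated from at least $|C|a_v$ members of its cell, so $\sum_va_v\lesssim\gamma N$. Choose $\gamma_0$ so that this sum is at most $N/6$.

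Each function $v\mapsto(3p_{vk}-2)_+$ is supported on at most $3s/2\le3N/4$ nodes. Their total mass is at least $\sum_v(1-3a_v)\ge N/2$. Lemma 2 gives

$$\phi Nd\lesssim\sum_{uv\in\mathcal E}\|p_u-p_v\|_1 .$$

If $j$ maximizes $p_{uj}$, then by Cauchy–Schwarz,

$$\|p_u-p_v\|_1\le2\sum_{k\ne j}|p_{uk}-p_{vk}|\le2\|\psi_u-\psi_v\|\big(2\sqrt{a_u}+\|\psi_u-\psi_v\|\big).$$

Sum over the edges and apply Cauchy–Schwarz again. With $\bar D=D(p)/(Nd)$, this yields $\phi\lesssim\sqrt{\gamma\bar D}+\bar D$. Hence $\bar D\gtrsim\min\{\phi,\phi^2/\gamma\}$. Since $\gamma\gtrsim\phi$ by (b), we conclude that $\bar D\gtrsim\phi^2/\gamma$. Theorem 2(a) completes the proof. ∎
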